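\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Poi}{\mathrm{Poisson}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cum}{\operatorname{cum}}
\newcommand{\mmse}{\mathrm{mmse}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\eps}{\varepsilon}

\title{Zipf's Law Closes the Computational Gap\\ in Embedding Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Embeddings are learned from co-occurrence counts of tokens whose frequencies follow Zipf's law. When all tokens are equally frequent, optimal estimation is believed to be computationally intractable in many models. We show that Zipf's law removes this obstruction. Suppose that $k$-tuples of tokens are observed, that the $i$-th most frequent of $n$ tokens has frequency proportional to $i^{-\alpha}$, and that a typical token is seen a bounded number of times. If $1-1/k<\alpha\le1$, a single algorithm with nearly linear running time asymptotically computes the Bayes estimate of the dependence between tokens. It does so for every fixed embedding dimension, every compactly supported prior and every Lipschitz pointwise mutual information, without being told any of them. We also determine the limiting Bayes risk. The exponent is sharp in the low-degree sense: for every $\alpha<1-1/k$ there is a log-multilinear model in which estimation is possible, but polynomials of degree $n^c$ learn nothing. In this sense, Zipf's exponent $\alpha=1$ is the smallest that works for tuples of every length.
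\end{abstract}

\section{Introduction}

An embedding assigns a vector $x_i\in\R^d$ to each token $i$, so that the tendency of tokens to occur together is a function of their vectors. Azar, Emami, Fletcher and Rangan \cite{AEFR} asked how accurately such a model can be learned from counts. They considered pairs, took the pointwise mutual information (PMI) to be an inner product, and allowed unknown token frequencies. Under a Gaussian approximation of the counts, they derived a state evolution for an approximate message passing (AMP) algorithm. They proposed Zipf's law for the frequencies, although their theorem assumes bounded relative frequencies. It also leaves open whether another estimator could do better.

With equal frequencies, the answer to the last question depends on the prior. For sparse embeddings, for many clusters, and for tuples of three or more tokens, efficient algorithms appear to stop well short of the Bayes estimator \cite{DKMZ,LKZ,WX}. We prove that under Zipf's law this does not happen. We study $k$-tuples with joint distribution
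\[
 P(i_1,\dots,i_k)\ \propto\ p_{i_1}\cdots p_{i_k}\,K(x_{i_1},\dots,x_{i_k}),\qquad p_i\propto i^{-\alpha}.
\]
The PMI, $\log K$, can be an inner product, a multilinear form or a neural network. It is of order one, the counts are sparse, and no Gaussian approximation is made. There are three contributions.

\begin{itemize}
\item \emph{Optimal estimation in nearly linear time:} For $1-1/k<\alpha\le 1$, one algorithm reproduces the posterior mean of $K$ at every sampling rate (Theorem~\ref{thm:main}). It is given neither $d$, nor the prior, nor $K$, nor the rank of any token. This covers neural network correlations and unknown dimension, two directions left open in \cite{AEFR}.

\item \emph{Exact Bayes risk:} The optimal error converges to the error of an estimator on a random tree whose distant boundary has been revealed. The reason is a self-similarity of Zipf's law. The neighborhood of a token contains a copy of the neighborhood of a slightly rarer token, in which the distant tokens are so frequent that they are effectively known (Proposition~\ref{prop:tree}).

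\item \emph{A sharp exponent:} For every $\alpha<1-1/k$, some log-multilinear model has a gap between the Bayes estimator and all polynomials of degree $n^c$ (Theorem~\ref{thm:hard}).
\end{itemize}

\noindent\textbf{Prior work:} For dense observations, Bayes risks are given by replica formulas, also with inhomogeneous noise \cite{LKZ,GKKZ}. Whether AMP attains them has to be checked prior by prior. For sparse observations, optimal estimation is tied to uniqueness of the belief propagation fixed point. For two symmetric communities, Mossel, Neeman and Sly \cite{MNS} proved uniqueness at high signal strength, and Yu and Polyanskiy \cite{YP} proved it in general. For more communities, Gu and Polyanskiy \cite{GP} proved it sufficiently far above the Kesten--Stigum threshold, and showed that with weak side information it can fail. For general sparse kernels, Abbe, Li and Sly \cite{ALS} learn the spectral components of the kernel above that threshold. With unequal degrees, the threshold involves the second moment of the degree weights \cite{GLM}, which diverges for $\alpha\ge1/2$. For pairs this suggests nontrivial recovery, but it does not give optimal recovery.

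Gaps are known to close on amenable graphs \cite{EM}, and in systems designed for the purpose, such as spatially coupled ones \cite{KRU,DJM} and erasure codes with heavy-tailed degrees \cite{LMSS}. Our cascade from frequent to rare tokens resembles the decoding wave of spatial coupling. Benefits of Zipfian data have been observed in human learning \cite{LA}, and shown for gradient descent on a compositional task \cite{WDLL}. The exponent $1-1/k$ corresponds to the degree exponent $(2k-1)/(k-1)$, below which power-law random $k$-SAT is unsatisfiable at every density \cite{FKRSS}. We know of no earlier result giving efficient Bayes-optimal estimation for all priors and kernels on a sparse, locally tree-like random graph.

Several of our tools are borrowed. Revealing the boundary of a neighborhood is the standard lower bound \cite{MNS}. Comparing fixed points by channel degradation follows \cite{YP,GP}, and uniqueness for monotone subhomogeneous maps is classical \cite{Th}. The output of our algorithm is a class-based model as in \cite{Brown}. Theorem~\ref{thm:hard} uses a Poisson version of the cumulant method of Schramm and Wein \cite{SW}; see \cite{HS,FS} for related bounds with equal frequencies.

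\section{Problem Formulation}

\subsection{Embedding Model for Tuples}

There are $k\ge2$ \emph{slots}, each with its own vocabulary $[n]$. We call the tokens \emph{words}. The words of slot $l$ have independent vectors $x_i$, drawn from a prior $\pi_l$ with compact support $\mathcal X_l\subset\R^d$. The \emph{link} $K:\prod_l\mathcal X_l\to(0,\infty)$ is Lipschitz. We write $K(x,y)$ when $x$ is the argument in slot $l$ and $y$ collects the other arguments, and we put $\pi_{-l}=\bigotimes_{l'\ne l}\pi_{l'}$. We assume
\begin{equation}\label{eq:bal}
 \int K(x,y)\,\pi_{-l}(dy)=1\qquad\text{for all $l$ and all }x\in\mathcal X_l .
\end{equation}
The frequencies are
\[
 p_i=i^{-\alpha}/H_n,\qquad H_m:=\sum_{i\le m}i^{-\alpha},\qquad 0\le\alpha\le1.
\]

Condition \eqref{eq:bal} makes $p_i$ the asymptotic marginal frequency of word $i$, and $\log K$ the PMI. Any positive Lipschitz function can be brought to this form by multiplying it by one factor per slot \cite{CL}. The modelling assumption is therefore that the marginal frequency of a word is independent of its vector. The link $K(u,v)=\exp(u^\intercal v+a(u)+b(v))$ gives the log-bilinear model of \cite{AEFR}, with bias terms $\log p_i+a(u_i)$ and $\log p_j+b(v_j)$. Priors with finite support give multipartite block models and noisy planted constraint satisfaction problems.

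\subsection{Poisson Counts and the Bayes Risk}

For $I=(i_1,\dots,i_k)$, put $p_I=\prod_lp_{i_l}$ and $K_I=K(x_{i_1},\dots,x_{i_k})$. Given the vectors, we observe independent counts
\[
 Z_I\sim\Poi(Np_IK_I),\qquad N=\lambda n^\alpha H_n ,
\]
where $\lambda>0$ is fixed. We regard $Z$ as a list of \emph{samples}, in which $I$ appears $Z_I$ times. Word $i$ is seen on average
\[
 w_i:=Np_i=\lambda(n/i)^\alpha
\]
times. Thus $N\sim\lambda n/(1-\alpha)$ for $\alpha<1$, and $N\sim\lambda n\log n$ for $\alpha=1$.

The vectors are identifiable only up to the symmetries of the link, so the target is $K_I$. The benchmark is
\[
 K_I^*:=\E[K_I\mid Z],\qquad \mmse_n:=n^{-k}\sum_I\E(K_I-K_I^*)^2 .
\]
This estimator knows the priors, the link and the rank of every word.

\section{Cascade-Based Estimation}\label{sec:alg}

The algorithm receives $Z$, $\alpha$ and $\lambda$, and uses the indices of words only as names. It first clusters the frequent words. It then classifies every word by its neighborhood, and finally estimates the dependence between classes.

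\subsection{Sample splitting and bias estimation}

Put each sample in a \emph{validation} part with probability $1/\log n$. For each $\eps\in\{1/4,1/5,\dots\}$, split the other samples at random into \emph{pilot}, \emph{cascade}, \emph{hint} and \emph{main} parts, so that each of the first three receives a fraction $\eps$ of $Z$. For fixed $\eps$, the five parts are independent Poisson arrays given the vectors.

Let $\wh w_i$ be the pilot count of word $i$ divided by $\eps$. In each slot, let $\wh S(\tau)=\{i:\wh w_i\ge\tau\}$, and let $\wh\mu_\tau$ be the probability measure on $\wh S(\tau)$ proportional to $\wh w$.

\subsection{The frequency cascade}

For each \emph{level} $q\in\{2,4,8,\dots\}$, define thresholds $\tau_0>\dots>\tau_T$, starting from $\tau_0=\lambda(n/2^q)^\alpha$:
\begin{itemize}
\item if $\alpha<1$, put $\tau_t=2^{-t}\tau_0$ and stop when $\tau_T\in[q,2q)$;
\item if $\alpha=1$, put $T=1$ and $\tau_1=(\log n)^k$.
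\end{itemize}
Split the cascade part at random, giving a share $1/(2k(T-t+1)^2)$ to each pair $(t,l)\in[T]\times[k]$. The level is \emph{aborted} if $n$ is too small for this schedule, or if some $\wh S(\tau_0)$ is empty or has more than $2^{q+2}$ words.

A \emph{run} at level $q$ is specified by a table $B:[q]^k\to\{0,1/q,\dots,q\}$ and one map $[2^{q+2}]\to[q]$ per slot. It maintains in each slot a current set of words, with a coloring $\chi$ by $[q]$. Initially the set is $\wh S(\tau_0)$, listed in any order and colored by the given map.

For $t=1,\dots,T$ and, within each $t$, for $l=1,\dots,k$, replace the current set of slot $l$ by $\wh S(\tau_t)$. Give each of its words $i$ a color $b$ that minimizes
\begin{equation}\label{eq:score}
 \wh{\mathcal L}_i(b)=\E_{J\sim\wh\mu}\,B(b,\chi(J))^2-2\operatorname*{avg}_J B(b,\chi(J)).
\end{equation}
Here $J$ is a tuple of words from the current sets of the other slots, and $\wh\mu$ is the product of the measures $\wh\mu_\tau$ on those sets. The average is over the samples $(i,J)$ in share $(t,l)$, and is zero if there are none.

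Words outside the final sets are \emph{blank}. At an aborted level all words are blank. We perform every run, and their number at each level does not depend on $n$. The \emph{mark} $m_i$ of word $i$ is the list of its final colors in all runs at all levels.

\subsection{Word classes and the final estimate}

Each hint sample containing $i$ gives $i$ a \emph{hint}, namely the marks of the other $k-1$ words in the sample. Order the hints and the main samples of each word at random.

The \emph{$V$-view} of $i$ is obtained as follows. Explore the main part breadth-first from $i$ to depth $V$, following at each word its first $V$ unused samples, or all of them if there are fewer. Record the shape of the resulting tree. At each node, record its first $V$ hints, restricted to levels $q\le V$. Names are not recorded, so the number of possible $V$-views depends only on $V$ and $k$.

The \emph{class} of a word is the list of its $V$-views for all $V\le V_n$ and all $\eps\ge1/V_n$. Here $V_n\to\infty$ is the largest integer for which there are at most $\log n$ possible classes. If the words of $I$ have classes $C_1,\dots,C_k$, output
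\begin{equation}\label{eq:Khat}
 \wh K_I=\frac{\wh P(C_1\times\dots\times C_k)}{\wh P_1(C_1)\cdots\wh P_k(C_k)},
\end{equation}
where $\wh P$ is the empirical distribution of the validation part, $\wh P_l$ are its marginals, and $0/0=1$.

Only the levels $q\le V_n$ and the splits $\eps\ge1/V_n$ have to be computed. The number of runs, the size of a view and $T$ are all $O(\log n)$. The classes and the table \eqref{eq:Khat} are therefore found in expected time $n(\log n)^{O(1)}$.

\section{Analysis in the Large Vocabulary Limit}

\subsection{The limiting tree}

We let $n\to\infty$ with everything else fixed. For $\alpha>0$, put
\[
 \sigma=\frac{1-\alpha}{\alpha},\qquad\theta=(k-1)\sigma,\qquad\text{so that}\quad\theta<1\iff\alpha>1-\frac1k .
\]
The \emph{height} of word $i$ is $\log(w_i/\lambda)$. In the limit, the height of a uniformly chosen word is exponential with rate $1/\alpha$. The height of a word drawn from $p$ is exponential with rate $\sigma$, and is infinite when $\alpha=1$.

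Consider the following random tree. A node in slot $l$, with vector $x$ and height $h$, has $\Poi(\lambda e^h)$ edges. Each edge carries $k-1$ children, one in each other slot. Their vectors are drawn jointly from $K(x,y)\pi_{-l}(dy)$, and their heights are independent exponentials with rate $\sigma$. For a root of height $h$, let $G^r_h$ consist of the shape of the tree to depth $r$ and the vectors at depth $r$. In particular, $G_h^0$ is the vector of the root.

Take $k$ independent trees, with root vectors $x_l\sim\pi_l$ and root heights exponential with rate $1/\alpha$. Let $R_r$ be the minimum mean squared error for $K(x_1,\dots,x_k)$ given their $k$ observations $G^r$. Since $G^{r+1}$ can be generated from $G^r$, the sequence $R_r$ is nondecreasing. Define
\[
 R=\lim_{r\to\infty}R_r\quad(\alpha<1),\qquad R=R_1\quad(\alpha=1).
\]
Thus $R$ is computed by the belief propagation recursion started from perfect information.

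\subsection{The role of the Zipf exponent}

The mechanism is easiest to see in the state evolution of Bayes AMP for pairs. This paragraph is motivation and is not used in the proofs. Let $\mathcal O(S)$ be the overlap matrix of a prior in a Gaussian channel with signal-to-noise matrix $S$. With relative frequencies $r(t)\propto t^{-\alpha}$ and $\alpha<1$, one half-step maps an overlap $Q$ to $F(Q)=\int_0^1r(t)\,\mathcal O(r(t)Q)\,dt$. The map $F$ is monotone, and for $c\ge1$ a change of variables gives
\[
 F(cQ)=c^{\sigma}\int_0^{c^{-1/\alpha}}r(t)\,\mathcal O(r(t)Q)\,dt\ \preceq\ c^\sigma F(Q).
\]
If $\sigma<1$, there is therefore at most one positive definite fixed point, whatever the prior. For $k$-tuples, $\sigma$ is replaced by $\theta$. With sparse counts the state is a whole statistical experiment, and the algorithm's starting point need not be within any finite factor $c$ of perfect information. Section~\ref{sec:tree} deals with both difficulties.

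\subsection{Main results}

\begin{theorem}\label{thm:main}
Let $k\ge2$, $1-1/k<\alpha\le1$ and $\lambda>0$. For every dimension $d$, all compactly supported priors and every positive Lipschitz link satisfying \eqref{eq:bal}, the estimator of Section~\ref{sec:alg} satisfies
\[
 \wh K_I-K_I^*\to0\quad\text{in probability},
\]
where $I$ is uniform on $[n]^k$. Moreover, $\mmse_n\to R$.
\end{theorem}

Consequently, $\wh K$ clipped at any upper bound for $K$ has limiting mean squared error $R$, and no estimator does better. For $\alpha<1$ the convergence also holds when $I$ is drawn with probability $p_I$, because the numbers $np_i$ are uniformly integrable.

\begin{theorem}\label{thm:hard}
Let $k\ge2$ and $0\le\alpha<1-1/k$. There are constants $\lambda,c>0$, finitely supported priors, and a link satisfying \eqref{eq:bal} whose logarithm is a constant plus a multilinear form, such that
\[
 \limsup_{n\to\infty}\mmse_n<\Var K,\qquad
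 \lim_{n\to\infty}\ n^{-k}\sum_I\ \inf_{\deg P\le n^c}\E\big(K_I-P(Z)\big)^2=\Var K .
\]
The infimum is over polynomials in the counts, and $\Var K$ is the variance under $\bigotimes_l\pi_l$, which is the risk of the constant estimate $1$.
\end{theorem}

Theorem~\ref{thm:hard} is an unconditional statement about polynomials. Such bounds are the usual evidence for computational hardness \cite{SW}, but they do not exclude all efficient algorithms.

\section{Proofs}

\subsection{Preliminaries}

Until Section~\ref{sec:hard} we assume $\theta<1$, so that $\alpha>1/2$ and $\sigma<1$. Fix $\eps$ and put $\kappa=1-3\eps$. Unless stated otherwise, constants $C,c>0$ may depend on the model and on $\eps$, but not on $n$, $q$ or $t$. The link is bounded above and below by positive constants.

For a probability measure $\mu$ on the words of slot $l$, let $W(\mu)$ be the Wasserstein-1 distance between $\sum_i\mu_i\delta_{x_i}$ and $\pi_l$. If $\mu$ is deterministic, a partition into cubes of side $s\le1$ gives $\E W(\mu)\le Cs+Cs^{-d/2}\|\mu\|_2$. Hence
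\begin{equation}\label{eq:W}
 \E W(\mu)\le C(\max_i\mu_i)^{2\beta},\qquad\beta:=\frac1{2d+4}.
\end{equation}
Let
\[
 \omega=\max_l\sup_{x\in\mathcal X_l}\Big|\sum_Jp_JK(x,x_J)-1\Big|,
\]
where $J$ runs over tuples from the other slots. By \eqref{eq:bal}, \eqref{eq:W} and Markov's inequality,
\begin{equation}\label{eq:omega}
 \Prob(\omega>H_n^{-\beta})\le CH_n^{-\beta}\to0 .
\end{equation}

\subsection{Accuracy of the Bias Estimates}

Let $S(\tau)=\{i:w_i\ge\tau\}$ and $n_\tau=|S(\tau)|$. Let $\mu_\tau$ and $\wt\mu_\tau$ be $p$ conditioned on $S(\tau)$ and on $\wh S(\tau)$, respectively. For the thresholds of the cascade,
\begin{equation}\label{eq:mass}
 p(S(\tau))\ge c\tau^{-\sigma}\quad(\alpha<1),\qquad p(S(\tau))\ge c/\log n\quad(\alpha=1).
\end{equation}
In both cases $p(S(\tau))\ge c/\tau$. Define
\[
 \Delta(\tau)=W(\mu_\tau)+\TV(\wh\mu_\tau,\mu_\tau)+\min\Big\{1,\frac{p(\wh S(\tau)\triangle S(\tau))}{p(S(\tau))}\Big\},\qquad
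 \xi(\tau)=\tau^{-1/3}+H_{n_\tau}^{-\beta},
\]
with $\Delta(\tau)=1$ if $\wh S(\tau)$ is empty. Both $\TV(\wt\mu_\tau,\mu_\tau)$ and $W(\wt\mu_\tau)$ are at most $C\Delta(\tau)$.

\begin{lemma}\label{lem:pilot}
For all large $q$ and $n\ge n_0(q)$, we have $\sum_{t=0}^T\E\Delta(\tau_t)\le Cq^{-\beta}$. The probability that level $q$ is aborted tends to $0$ as $n\to\infty$.
\end{lemma}

\begin{proof}
We first show $\E\Delta(\tau)\le C\xi$, where $\xi=\xi(\tau)$. We may assume $\xi\le1/10$. The first term of $\Delta$ is covered by \eqref{eq:W}. By \eqref{eq:omega}, for the other terms we may condition on vectors with $\omega\le\xi$. Then $\eps\wh w_i$ is Poisson, with mean within a factor $1\pm\xi$ of $\eps w_i$.

A word with $|w_i/\tau-1|>3\xi$ lies in $\wh S\triangle S$ with probability at most $e^{-c\xi^2\tau}\le e^{-c\tau^{1/3}}$. There are at most $C\xi n_\tau+1$ other words, and each has $p_i\le2p(S)/n_\tau$. Since $p(S)\ge c/\tau$ and $1/n_\tau\le\xi$, we obtain $\E\,p(\wh S\triangle S)\le C\xi\,p(S)$.

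If $w_i\ge\tau/2$, then $\E|\wh w_i-w_i|\le C\xi w_i$, and these words have total mass at most $Cp(S)$. If $w_i<\tau/2$, then $\E|\wh w_i-w_i|1_{i\in\wh S}\le Cw_ie^{-c\tau}$. Hence
\[
 \E\sum_i\big|\wh w_i1_{i\in\wh S}-w_i1_{i\in S}\big|\le C\xi\sum_{i\in S}w_i ,
\]
which bounds the second term of $\Delta$.

If $\alpha<1$, then $\tau_t\ge2^{T-t}q$ and $H_{n_{\tau_t}}\ge2^{(1-\alpha)(q+t)}$. If $\alpha=1$, there are two thresholds, both tend to infinity, and both have $H_{n_\tau}\ge cq$. In either case $\sum_t\xi(\tau_t)\le Cq^{-\beta}$.

Finally, $\tau_0$ is a positive power of $n$. By a union bound, $S(2\tau_0)\subset\wh S(\tau_0)\subset S(\tau_0/2)$ with probability tending to one. The first set is nonempty, and the last has at most $2^{q+2}$ words.
\end{proof}

\subsection{Analysis of the Cascade}

At any stage of a run, let $\mathcal E=\E_I(K_I-B(\chi(I)))^2$, where the words of $I$ are drawn independently from the measures $\wt\mu$ of the current sets. The cascade is an approximate alternating minimization of $\mathcal E$, so its errors add up without being amplified.

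\begin{lemma}\label{lem:cascade}
There is $\beta_1\in(0,\beta]$ with the following property. For all large $q$ and $n\ge n_0(q)$, one can choose a run at level $q$, as a function of the vectors and the pilot part, whose final error satisfies $\E[\mathcal E;\ \text{not aborted}]\le Cq^{-\beta_1}$.
\end{lemma}

\begin{proof}
Partition each $\mathcal X_l$ into at most $q$ cells of diameter $Cq^{-1/d}$, and color the starting words by their cells. On each product of cells, let $B$ be a value of $K$ rounded down to a multiple of $1/q$. Put $B=0$ on unused colors. Then $0\le B\le\|K\|_\infty$, and initially $\mathcal E\le Cq^{-2/d}$.

Consider step $(t,l)$. Condition on the vectors, the pilot part and the earlier shares. Let $\Delta_t$ be the sum of $\Delta(\tau_{t-1})+\Delta(\tau_t)$ over all slots. With $J$ drawn from the current measures $\wt\mu$ of the other slots, put
\[
 \mathcal L(x,b)=\E_J\big(K(x,x_J)-B(b,\chi(J))\big)^2,\qquad\phi(x)=\min_b\mathcal L(x,b).
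\]
The function $\phi$ is $C$-Lipschitz. Therefore
\begin{equation}\label{eq:before}
 \mathcal E_{\rm before}\ge\E_{i\sim\wt\mu_{\tau_{t-1}}}\phi(x_i)\ge\E_{i\sim\wt\mu_{\tau_t}}\phi(x_i)-C\Delta_t,
 \qquad
 \mathcal E_{\rm after}=\E_{i\sim\wt\mu_{\tau_t}}\mathcal L(x_i,\chi(i)).
\end{equation}

Suppose that $\Delta_t\le1/2$ and $i\in S(\tau_t)$. The tuples averaged in \eqref{eq:score} are independent, with law proportional to $K(x_i,x_J)\wt\mu(J)$. By \eqref{eq:bal}, the normalizing constant is $1+O(\Delta_t)$. By \eqref{eq:mass}, their number is Poisson with mean at least
\[
 s_t=\frac{c\,\tau_t^{1-\theta}}{(T-t+1)^2}\quad(\alpha<1),\qquad s_1=c\log n\quad(\alpha=1).
\]
Hoeffding's inequality gives
\[
 \E\max_b\Big|\wh{\mathcal L}_i(b)+\E_JK(x_i,x_J)^2-\mathcal L(x_i,b)\Big|\le C\Delta_t+C\sqrt{(\log q)/s_t}.
\]
Twice this quantity bounds $\E\mathcal L(x_i,\chi(i))-\phi(x_i)$. The words outside $S(\tau_t)$ have $\wt\mu_{\tau_t}$-mass at most $C\Delta_t$. By \eqref{eq:before}, the step increases $\mathcal E$ by at most $C\Delta_t+C\sqrt{(\log q)/s_t}$ in conditional expectation. This is also true when $\Delta_t>1/2$, since $\mathcal E$ is bounded.

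Now sum over the steps and apply Lemma~\ref{lem:pilot}. For $\alpha<1$, the bound $\tau_t\ge2^{T-t}q$ gives $\sum_ts_t^{-1/2}\le Cq^{-(1-\theta)/2}$. For $\alpha=1$, we have $s_1\to\infty$.
\end{proof}

The marks lie in a countable product of finite sets. The random measures
\[
 \wh\gamma_l=\sum_ip_i\,\delta_{(x_i,m_i)},\qquad l\in[k],
\]
therefore live on compact spaces. Every subsequence has a further subsequence along which $\wh\gamma=(\wh\gamma_l)$ converges in law to some $\gamma$. It suffices to work along such a subsequence. By \eqref{eq:W}, the vector marginal of $\gamma_l$ is $\pi_l$.

Given $\gamma$, a \emph{hint} for a vector $x$ in slot $l$ consists of the marks in a draw from $K(x,y)\prod_{l'\ne l}\gamma_{l'}(dy_{l'},dm_{l'})$. A node of height $h$ receives $\Poi(\eps\lambda e^h)$ independent hints, and infinitely many if $h=\infty$.

\begin{lemma}\label{lem:hints}
There is $a>0$ such that, for almost every $\gamma$, the following holds with some $C_0=C_0(\gamma)\ge1$. Let $x\sim\pi_l$ be the vector of a node of height $h\in[0,\infty]$, and let $\wt x$ be drawn from the posterior of $x$ given its hints. Then
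\[
 \E\,\|K(x,\cdot)-K(\wt x,\cdot)\|_{L^1(\pi_{-l})}\le C_0e^{-ah}.
\]
\end{lemma}

\begin{proof}
For a given run, let $\gamma_l^*$ be the law of (vector, color) under $\gamma_l$, conditioned on the color not being blank. Call $\gamma$ \emph{$q$-good} if some run at level $q$, with table $B$, satisfies:
\begin{enumerate}
\item[(i)] the non-blank mass is at least $1/q$ in every slot;
\item[(ii)] the vector marginal of each $\gamma_l^*$ is within Wasserstein distance $q^{-\beta_1/2}$ of $\pi_l$;
\item[(iii)] $\int(K-B)^2\,d\bigotimes_l\gamma_l^*\le q^{-\beta_1/2}$.
\end{enumerate}
This is a closed condition. By \eqref{eq:mass}, Lemmas~\ref{lem:pilot} and~\ref{lem:cascade}, and Markov's inequality, $\wh\gamma$ satisfies it with probability at least $1-Cq^{-\beta_1/2}$ for large $n$. By the portmanteau theorem, so does $\gamma$. The levels are powers of two, so by Borel--Cantelli, $\gamma$ is almost surely $q$-good at all large levels.

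Fix such a level and its run. Let $\Gamma=\bigotimes_{l'\ne l}\gamma^*_{l'}$, a law of pairs $(y,\chi)$, and let $F_x(\chi)=\E_\Gamma[K(x,y)\mid\chi]$. The function $x\mapsto\|K(x,\cdot)-F_x\|_{L^2(\Gamma)}$ is $C$-Lipschitz, and it is at most $\|K(x,\cdot)-B(b,\cdot)\|_{L^2(\Gamma)}$ for every $b$. By (ii) and (iii), its mean under $\pi_l$ is at most $Cq^{-\beta_1/4}$.

For finite $h$, the number of hints that show the colors $\chi\in[q]^{k-1}$ in this run is Poisson with mean $s\,\Gamma(\chi)F_x(\chi)$. Here $s$ does not depend on $x$ or $\chi$, and $s\ge\eps\lambda e^hq^{1-k}$ by (i). Dividing these numbers by $s\,\Gamma(\chi)$ gives an estimate $\wh F$ with
\[
 \E\|\wh F-F_x\|^2_{L^2(\Gamma)}\le Cq^{2k-2}e^{-h}.
\]
For $h=\infty$, the hints determine $F_x$ exactly.

The pairs $(x,\wh F)$ and $(\wt x,\wh F)$ have the same law. Apply the triangle inequality through $F_x$, $\wh F$ and $F_{\wt x}$, and use (ii) to replace $\Gamma$ by $\pi_{-l}$. This gives
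\[
 \E\|K(x,\cdot)-K(\wt x,\cdot)\|_{L^1(\pi_{-l})}\le C\big(q^{-\beta_1/4}+q^{k-1}e^{-h/2}\big).
\]
For large $h$, take $q$ within a factor two of $e^{h/(2k)}$. For $h=\infty$, let $q\to\infty$. Bounded $h$ is absorbed in $C_0$. The lemma follows with $a=\beta_1/(8k)$.
\end{proof}

\subsection{Self-Similarity of the Zipf Tree}\label{sec:tree}

Fix $\gamma$ as in Lemma~\ref{lem:hints}. Constants in this subsection may depend on it. The algorithm sees a \emph{thinned} tree, in which a node of height $h$ has $\Poi(\kappa\lambda e^h)$ edges and $\Poi(\eps\lambda e^h)$ hints. For a root of height $h$, let $A_h^r$ consist of the shape of this tree and the hints of its nodes, to depth $r$.

The heights are not part of this observation. However, given the shape and the numbers of hints, they are independent of the vectors and of the values of the hints. An observer can therefore sample them from their conditional law, and we may treat them as known.

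We measure how well the algorithm's observation can imitate the revealed boundary. Let $(x,y)\sim K\,d\bigotimes_l\pi_l$, with $x$ in slot $l$, and grow the trees from the root vector $x$. For $h,z\ge0$, define
\begin{align*}
 g_r(h,z)&=\max_l\inf_\Phi\ \TV\big((x,\Phi(A^r_{h+z})),\,(x,G^r_h)\big),\\
 f_r(h,z)&=\max_l\inf_\Phi\ \TV\big((y,\Phi(A^r_{h+z})),\,(y,G^r_h)\big),
\end{align*}
where $\Phi$ ranges over randomized maps and the distance is between laws. We call $z$ the \emph{lift}. Since $A^{r+1}$ determines $A^r$, and $G^{r+1}$ can be generated from $G^r$, both quantities decrease with $r$. Call the limits $g$ and $f$. Then
\begin{equation}\label{eq:base}
 f\le g,\qquad f(h,z)\le f_0(h,z)\le C_0e^{-a(h+z)} .
\end{equation}
The first inequality holds because $y$ can be generated from $x$. For the last, let $\Phi$ output the vector $\wt x$ of Lemma~\ref{lem:hints}. If $\wt y$ is drawn from $K(\wt x,\cdot)\pi_{-l}$, then $(\wt y,\wt x)$ has the law of $(y,x)$, and the lemma bounds its distance from $(y,\wt x)$.

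\begin{proposition}\label{prop:tree}
Let $z_*=\log(1/\kappa)/(1-\theta)$, and let $h\ge0$ and $z>z_*$. If $\alpha<1$, then $g(h,z)=0$. If $\alpha=1$, then $g_1(h,z)=0$.
\end{proposition}

\begin{proof}
\emph{Step 1: a recursive inequality.} Let $\alpha<1$. Let $\nu$ be the law of the heights $\mathbf h=(h_1,\dots,h_{k-1})$ of the children on an edge, and write $|\cdot|$ for the sum of coordinates. Zipf's law enters through the identity
\begin{equation}\label{eq:shift}
 \nu(D+\mathbf z)=e^{-\sigma|\mathbf z|}\nu(D),\qquad D\subset\R_+^{k-1},\quad\mathbf z\in\R_+^{k-1}.
\end{equation}
Take finitely many disjoint Borel sets $D_j$, with union $D$, and lifts $\mathbf z^j\in\R_+^{k-1}$. We claim that
\begin{equation}\label{eq:rec}
 \sum_je^{\sigma|\mathbf z^j|}\le\kappa e^z
 \quad\Longrightarrow\quad
 g(h,z)\le\lambda e^h\Big[\nu(D^c)+\sum_j\int_{D_j}\sum_{\ell=1}^{k-1}f(h_\ell,z^j_\ell)\,\nu(d\mathbf h)\Big].
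\end{equation}

In $A^{r+1}_{h+z}$, the height vectors of the edges at the root form a Poisson process with intensity $\kappa\lambda e^{h+z}\nu$. Give each edge the label $j$ with probability $e^{\sigma|\mathbf z^j|}/(\kappa e^z)$, and discard unlabelled edges. Keep an edge with label $j$ only if its heights have the form $\mathbf h+\mathbf z^j$ with $\mathbf h\in D_j$. By \eqref{eq:shift}, the resulting points $\mathbf h$ form a Poisson process with intensity $\lambda e^h\nu$ on $D$. This is exactly the process of edges at the root of $G_h^{r+1}$, restricted to $D$. That root has an edge outside $D$ with probability at most $\lambda e^h\nu(D^c)$.

Child $\ell$ of a kept edge carries the observation $A^r_{h_\ell+z^j_\ell}$. Apply to it a nearly optimal map from the definition of $f_r(h_\ell,z_\ell^j)$. The laws involved are continuous in the height in total variation, so these maps can be chosen piecewise constant in $h_\ell$. Now replace the outputs by true observations $G^r_{h_\ell}$, one child at a time. The vector of that child and the other vectors $y$ on its edge have joint law $K\,d\bigotimes_l\pi_l$. The root vector is part of $y$, and all other observations are conditionally independent of the child's subtree given $y$. Each replacement therefore costs at most $f_r(h_\ell,z_\ell^j)$, up to an arbitrarily small error. Summing over the Poisson process and letting $r\to\infty$ proves \eqref{eq:rec}.

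If $\alpha=1$, thin the edges at the root to rate $\lambda e^h$. All children have infinite height, so by Lemma~\ref{lem:hints} the same replacement with $r=0$ costs nothing. This proves $g_1(h,z)=0$. From now on, $\alpha<1$.

\medskip
\emph{Step 2: the lift needed for a given accuracy.} For $M\ge0$, define the nondecreasing function
\[
 \zeta(M)=\inf\{z\ge0:\ g(h,z')\le e^{h-M}\text{ for all }h\ge0,\ z'\ge z\}.
\]
It suffices to prove $\zeta(M)\le z_*$ for all $M$. For $L\ge0$ we have
\begin{equation}\label{eq:child}
 z>\zeta\big(L+\min\{h,L/a\}\big)\quad\Longrightarrow\quad f(h,z)\le C_0e^{-L}.
\end{equation}
Indeed, if $h\ge L/a$ this follows from the last bound in \eqref{eq:base}, and otherwise from $f\le g$.

Put $z_0=\log(1/\kappa)$ and $C_1=\max\{0,\log(k\lambda C_0)\}$. Apply \eqref{eq:rec} with the single set $\R_+^{k-1}$ and equal lifts. Bounding $f$ by \eqref{eq:base}, and then by \eqref{eq:child} with $L=M+C_1$, gives
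\begin{align}
 \zeta(M)&\le\theta(M+C_1)/a+z_0,\label{eq:lin}\\
 \zeta(M)&\le\theta\,\zeta\big((1+1/a)(M+C_1)\big)+z_0.\label{eq:contr}
\end{align}
Since $a$ is small, iterating \eqref{eq:contr} from the linear bound \eqref{eq:lin} gains nothing. We first improve that bound by using unequal lifts.

\medskip
\emph{Step 3: $\zeta$ grows at most logarithmically.} Since $\theta<1$, there is $\rho\in(0,1)$ with $\theta+(1-\rho)\theta/a\le\rho$. Let $M\ge M_0$, where $M_0$ is a large constant, and put $M'=\rho^{-1/3}M$. For each $j\in\{0,1,\dots\}^{k-1}$ with $\sigma|j|\le M'$, set
\[
 D_j=j+[0,1)^{k-1},\qquad L_j=M'-\sigma|j|,\qquad M^j_\ell=L_j+\min\{j_\ell+1,\,L_j/a\},
\]
and take $z_\ell^j$ slightly above $\zeta(M_\ell^j)$.

There are at most $CM^{k-1}$ cubes, and $\nu(D_j)\le e^{-\sigma|j|}$. Outside their union we have $\sigma|\mathbf h|>M'$, an event of probability at most $CM^{k-1}e^{-M'}$. By \eqref{eq:child}, the bracket in \eqref{eq:rec} is at most $CM^{k-1}e^{-M'}\le e^{-M}/\lambda$. Hence
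\begin{equation}\label{eq:cubes}
 \zeta(M)\le\max_j\ \sigma\sum_\ell\zeta(M^j_\ell)+C\log M .
\end{equation}
A minimum is at most any convex combination of its arguments, so
\begin{equation}\label{eq:gain}
 \sigma\sum_\ell M_\ell^j\le\theta L_j+\rho(\sigma|j|+1)+(1-\rho)\frac{\theta L_j}a\le\rho M'+1\le\rho^{1/3}M .
\end{equation}
In particular, $M_\ell^j\le M/\sigma$.

Enlarge $M_0$ so that $\theta\log(2+M/\sigma)\le\frac{1+\theta}2\log(2+M)$ for $M\ge M_0$. Then choose $C_2\ge2C/(1-\theta)$, with $C$ from \eqref{eq:cubes}, so large that $C_2\log2$ exceeds the right side of \eqref{eq:lin} at $M_0$. Consider the statement
\[
 \zeta(M)\le sM+C_2\log(2+M)\qquad\text{for all }M\ge0 .
\]
It holds for $s=\theta/a$ by \eqref{eq:lin}. If it holds for $s$, then it holds for $\rho^{1/3}s$. For $M\ge M_0$ this follows from \eqref{eq:cubes} and \eqref{eq:gain}, and for $M\le M_0$ from the choice of $C_2$. By iteration, it holds for $s=0$.

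\medskip
\emph{Step 4: conclusion.} Iterate \eqref{eq:contr} $r$ times and apply Step 3:
\[
 \zeta(M)\le\theta^rC_2\log\big(2+C^r(M+1)\big)+\frac{z_0}{1-\theta}.
\]
Letting $r\to\infty$ gives $\zeta(M)\le z_*$.
\end{proof}

The lift $z_*$ depends neither on $\gamma$ nor on $C_0$, and it tends to zero with $\eps$.

\begin{corollary}\label{cor:risk}
Take $k$ thinned trees, independent given $\gamma$, with roots as in the definition of $R$. There is $\delta(\eps)>0$, independent of the subsequence and tending to $0$ as $\eps\to0$, such that
\[
 \lim_{V\to\infty}\E\Var\big(K(x_1,\dots,x_k)\mid\gamma,\ \text{the $V$-views of the roots}\big)\le R+\delta(\eps).
\]
\end{corollary}

\begin{proof}
Put $z=2z_*$. Raising the height of a root from $h$ to $h+z$ adds a Poisson number of edges and hints, with mean at most $\lambda e^h(e^z-1)$. Treat the root heights as known. Apply to each tree a nearly optimal map from the definition of $g_r(h,z)$, and then apply the estimator that attains $R_r$. This shows that the optimal risk given the observations $A^r$ is at most
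\[
 R_r+k\|K\|_\infty^2\,\E_h\big[g_r(h,z)+\min\{1,\lambda e^h(e^z-1)\}\big].
\]
Let $r\to\infty$, or take $r=1$ if $\alpha=1$. By Proposition~\ref{prop:tree} the term with $g_r$ vanishes, and the last term defines $\delta(\eps)$. The views increase with $V$ and generate all the $A^r$, so martingale convergence completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Write $\delta=\delta(\eps)$. Choose $V$ so that the expectation in Corollary~\ref{cor:risk} is at most $R+2\delta$. Choose $r\ge1$ with $R_r\ge R-\delta$, taking $r=1$ if $\alpha=1$. The tuple $I$ is uniform and independent of everything else.

\medskip
\emph{A good function of the classes.} Condition on the vectors and the marks. Word $i$ lies in a Poisson number of main samples, with mean $(\kappa+o(1))w_i(1+O(\omega))$. Its partners in these samples are independent, with law proportional to $p_JK(x_i,x_J)$. The same holds for the hint part, with $\eps$ in place of $\kappa$.

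Since $\max_ip_i\to0$, the $p$-weighted empirical law of (height, vector) converges in probability, on $[0,\infty]\times\mathcal X_l$, to the product of the exponential law of rate $\sigma$ and $\pi_l$. For the same reason, an exploration of bounded size meets no word twice, with probability tending to one. Hence $\wh\gamma$, the vectors of $I$ and the $V$-views of $I$ converge jointly in law to the corresponding objects of Corollary~\ref{cor:risk}.

Let $\Psi(\gamma,\text{views})$ be the posterior mean of $K$ on the trees. We extend it to all $\gamma$ by normalizing the law of a hint, and set it to $1$ on views of probability zero. It is a ratio of continuous functions of $\gamma$, and in the limit its denominator is almost surely positive. Put $\Psi_I=\Psi(\wh\gamma,\text{views of }I)$. Then
\begin{equation}\label{eq:up}
 \limsup\E(\Psi_I-K_I)^2\le R+2\delta .
\end{equation}

\emph{Revealing the boundary.} Let $U$ be the set of words within distance $r-1$ of $I$ in the full data $Z$. Let $\mathcal F$ be generated by $I$, $Z$, the random choices of the algorithm, and the vectors of all words outside $U$. Put $\Theta_I=\E[K_I\mid\mathcal F]$.

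By the same exploration, the depth-$r$ neighborhood of $I$, with its vectors, converges in law to $k$ independent unthinned trees. Moreover, $w(U)=\sum_{i\in U}w_i$ is tight. Given $\mathcal F$, the density of the vectors in $U$ with respect to their prior is proportional to
\[
 \prod_{I'\text{ meeting }U}K_{I'}^{Z_{I'}}\ \cdot\ \exp\Big(-N\sum_{I'\text{ meeting }U}p_{I'}K_{I'}\Big).
\]
The exponent equals $-w(U)(1+O(\omega+w(U)/N))$, uniformly in the vectors of $U$. It is thus constant up to $o_P(1)$. So $\Theta_I$ differs by $o_P(1)$ from the posterior mean on the trees, which is a continuous function of the vectors at depth $r$. It follows that
\begin{equation}\label{eq:low}
 \E(\Theta_I-K_I)^2\to R_r .
\end{equation}

Deleting $U$ from $\wh\gamma$ changes $\Psi_I$ by $o_P(1)$ and makes it $\mathcal F$-measurable. By orthogonality, \eqref{eq:up} and \eqref{eq:low},
\begin{equation}\label{eq:close}
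 \limsup\E(\Psi_I-\Theta_I)^2\le3\delta .
\end{equation}

\emph{The validation step.} A \emph{cell} is a product of $k$ classes. Let $\overline K_I$ be the $p$-weighted average of $K$ over the cell of $I$. With probability at least $1-k/\log n$, every class of $I$ has at least $n/\log^2n$ words, and hence $p$-mass at least $c/\log^3n$. Given the vectors and the classes, the validation counts in \eqref{eq:Khat} are then Poisson with means at least $n/(\log n)^{O(1)}$. By Chebyshev's inequality and \eqref{eq:omega},
\begin{equation}\label{eq:val}
 \wh K_I-\overline K_I\to0\quad\text{in probability}.
\end{equation}
The same holds for $\wt K_I=\min\{\wh K_I,\|K\|_\infty\}$, which is bounded and $\mathcal F$-measurable.

It remains to pass from the weights $p$ to uniform weights. Fix an integer $M$. Call a word \emph{light} if it lies in fewer than $M$ main samples, and put
\[
 \varphi_I=\prod_lw_{i_l}1\{i_l\text{ is light}\}.
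\]
This weight is $\mathcal F$-measurable, and it is either $0$ or at least $\lambda^k$. We have $\Prob(\varphi_I=0)\le\eta_M$, where $\eta_M\to0$ as $M\to\infty$. Since $K$ is bounded below, $w_i^{2k}\,\Prob(i\text{ is light})$ is bounded, so $\E\varphi_I^2\le C_M$ by H\"older's inequality. Neither $\eta_M$ nor $C_M$ depends on $\eps$, because $\kappa\ge1/4$.

For large $n$, lightness and the $V$-view are determined by the class. On each cell, $\Psi_I$ is then constant, and $\varphi_I$ is either zero or proportional to $p_I$. A weighted mean minimizes the weighted squared error, so
\[
 \E\varphi_I(\overline K_I-K_I)^2\le\E\varphi_I(\Psi_I-K_I)^2 .
\]
Both $\overline K_I$ and $\Psi_I$ are bounded, and each is within $o_P(1)$ of a bounded $\mathcal F$-measurable variable. Subtract $\E\varphi_I(\Theta_I-K_I)^2$ from both sides. Orthogonality, the Cauchy--Schwarz inequality and \eqref{eq:close} give
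\[
 \E\varphi_I(\wt K_I-\Theta_I)^2\le\E\varphi_I(\Psi_I-\Theta_I)^2+o(1)\le\|K\|_\infty\sqrt{3C_M\delta}+o(1).
\]
Therefore
\[
 \limsup\E(\wt K_I-\Theta_I)^2\le\delta':=\|K\|^2_\infty\eta_M+\lambda^{-k}\|K\|_\infty\sqrt{3C_M\delta}.
\]

The conditional mean of $\Theta_I$ given $I$, $Z$ and the random choices of the algorithm is $K_I^*$. By Jensen's inequality, $\limsup\E(\wt K_I-K_I^*)^2\le\delta'$. By \eqref{eq:low} and orthogonality,
\[
 R-\delta\le\liminf\mmse_n\le\limsup\mmse_n\le\limsup\E(\wt K_I-K_I)^2\le R+\delta' .
\]
These bounds do not depend on the subsequence. Let $\eps\to0$ and then $M\to\infty$. Together with \eqref{eq:val}, this proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:hard}}\label{sec:hard}

We take $K=1+\eta Y$ with $0<\eta<1$, and priors that are uniform on $Q$ points.
\begin{itemize}
\item For $k\ge3$, let $Q=2$, $x_l\in\{\pm1\}$, $Y=x_1\cdots x_k$ and $\eta=1/2$.
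\item For $k=2$, let the vectors be the standard basis vectors of $\R^Q$, and let $Y=Q\,x_1^\intercal x_2-1$. Choose $\lambda$ so that $N/n\to4/\eta$.
\end{itemize}
In both cases $Y$ takes two values, so $\log K$ has the required form. Integrating $Y$ over any one argument gives zero, so \eqref{eq:bal} holds. Put $\Lambda=N\eta^2/(1-\eta)$. For $k=2$ we have $\alpha<1/2$, and $n\|p\|_2^2$ is bounded. We fix $\eta$ so small that $\Lambda\|p\|_2^2\le1/2$ for large $n$. This choice does not involve $Q$.

\medskip
\emph{Estimation is possible.} Let $\mathcal I(N)$ be the mutual information between the vectors and $Z$, as a function of $N$ with $n$ fixed. The derivative formula for Poisson channels \cite{GSV} states that
\[
 \mathcal I'(N)=\sum_Ip_I\,\E\big[K_I\log K_I-K_I^*\log K_I^*\big].
\]
By thinning and Jensen's inequality, this is nonincreasing in $N$. Hence $N\mathcal I'(N)\le\mathcal I(N)\le kn\log Q$. Using $\log t\le t-1$ and $\E K_I^*=1$, we get
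\begin{equation}\label{eq:info}
 \sum_Ip_I\,\E(K_I^*-1)^2\ge\E[K\log K]-\frac{kn\log Q}N .
\end{equation}
For $k\ge3$, the right side has a positive limit when $\lambda$ is large. For $k=2$ and $\eta Q\ge1$, its limit is at least $\eta\log(\eta Q)-1-\frac\eta2\log Q$, which is positive when $Q$ is large. Fix such parameters.

The words $i\le sn$ have limiting mass $s^{1-\alpha}$, and the others have $p_i\le C_s/n$. Since $K_I^*$ is bounded, \eqref{eq:info} with $s$ small shows that $n^{-k}\sum_I\E(K_I^*-1)^2=\Var K-\mmse_n$ is bounded away from zero.

\medskip
\emph{A cumulant bound.} Fix $I_0$. Let $\mathrm{Corr}(I_0)$ be the supremum of $\E[Y_{I_0}P(Z)]$ over polynomials of degree at most $D$ with $\E P(Z)^2\le1$. The smallest error of such polynomials, without the norm constraint, is $\Var K-\eta^2\mathrm{Corr}(I_0)^2$.

Write $Z=Z^0+Z^1$. Here $Z^0_I\sim\Poi(u_I)$, with $u_I=(1-\eta)Np_I$, is independent of everything else, and $Z^1_I\sim\Poi(v_I(1+Y_I))$, with $v_I=\eta Np_I$. Let $\nabla_I$ be the forward difference in coordinate $I$, and define the power series
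\[
 \mathcal M(t)=\E\,e^{\sum_Iv_I(1+Y_I)t_I},\qquad\mathcal M_0(t)=\E\,Y_{I_0}e^{\sum_Iv_I(1+Y_I)t_I}.
\]
Averaging a polynomial over a $\Poi(s)$ shift applies the operator $e^{s\nabla}$ to it. So $\overline P=\mathcal M(\nabla)P$ has degree at most $D$ and satisfies $\overline P(Z^0)=\E[P(Z)\mid Z^0]$. Likewise,
\[
 \E[Y_{I_0}P(Z)]=\E\big[(\mathcal M_0/\mathcal M)(\nabla)\overline P(Z^0)\big]=\sum_{1\le|\mathbf e|\le D}\frac{v^{\mathbf e}\cum_{\mathbf e}}{\mathbf e!}\,\E\nabla^{\mathbf e}\overline P(Z^0).
\]
Here $\mathbf e$ is a multi-index, and $\cum_{\mathbf e}$ is the joint cumulant of $Y_{I_0}$ and $e_I$ copies of each $Y_I$. Parseval's identity for Charlier polynomials and Jensen's inequality give
\[
 \sum_{\mathbf e}\frac{u^{\mathbf e}}{\mathbf e!}\big(\E\nabla^{\mathbf e}\overline P(Z^0)\big)^2=\E\overline P(Z^0)^2\le\E P(Z)^2 .
\]
Apply the Cauchy--Schwarz inequality and average over $I_0$. Since $p_i\ge(1-\alpha)/n$,
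\begin{equation}\label{eq:cum}
 n^{-k}\sum_{I_0}\mathrm{Corr}(I_0)^2\le C\sum_{t=1}^D\frac{\Lambda^t}{t!}\,\E\cum(Y_{I_0},\dots,Y_{I_t})^2,
\end{equation}
where on the right $I_0,\dots,I_t$ are independent with law $(p_I)$.

Put $s=t+1$. The cumulant depends only on the \emph{pattern} of the tuples, meaning the $k$ partitions of $\{0,\dots,t\}$ that record which tuples share a word in each slot. It vanishes if some word occurs only once, because every moment involving that tuple is then zero. Otherwise, let $d_v\ge2$ be the multiplicities of the words, and let $e=\sum_v(d_v-2)$ be the \emph{excess}. The pattern has probability at most
\begin{equation}\label{eq:pattern}
 \prod_v\sum_ip_i^{d_v}\le\|p\|_2^{ks}\,\big(p_1/\|p\|_2\big)^e .
\end{equation}
The moment--cumulant formula gives $|\cum|\le(Qs^2)^s$.

\medskip
\emph{The case $k\ge3$.} We have $\|p\|_2\le Cn^{\alpha-1}$ for $\alpha>1/2$, and $\|p\|_2^2\le C(\log n)/n$ otherwise. Since $\alpha<1-1/k$, it follows that $\Lambda\|p\|_2^k\le Cn^{-c_1}$ for some $c_1>0$. There are at most $s^{ks}$ patterns, and $s\le2t$. So \eqref{eq:cum} is at most
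\[
 C\sum_{t=1}^D\big(Cn^{-c_1}(D+1)^{2k+8}\big)^t,
\]
which tends to zero for $D\le n^c$ with $c$ small.

\medskip
\emph{The case $k=2$.} A pattern is a multigraph with $s$ edges, and the cumulant vanishes unless it is connected. Suppose that a vertex $b$ of degree two has the edges $ab$ and $bc$. In the moment--cumulant formula, only partitions that keep these two edges together contribute, and $\E[Y_{ab}Y_{bc}\mid x_a,x_c]=Y_{ac}$. We may therefore suppress vertices of degree two without changing the cumulant. If $e=0$, a single loop remains, with cumulant $Q-1$. If $e\ge1$, at most $3e/2$ edges remain. In both cases,
\[
 \cum^2\le Q^2(Qs^2)^{3e}.
\]

Consider a partition of $s$ items with no singletons and with excess $e_1$. At most $3e_1$ items lie in blocks of size three or more, and the other items are paired. So there are at most $(s+1)^{6e_1}\sqrt{s!}$ such partitions. By \eqref{eq:pattern}, the right side of \eqref{eq:cum} is at most
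\[
 CQ^2\|p\|_2^2\sum_{t=1}^D(t+1)\big(\Lambda\|p\|_2^2\big)^t\sum_{e_1,e_2\ge0}\Big(Q^3(D+2)^{12}\frac{p_1}{\|p\|_2}\Big)^{e_1+e_2}.
\]
Here $\Lambda\|p\|_2^2\le1/2$ and $p_1/\|p\|_2\le Cn^{\alpha-1/2}$. For $D\le n^c$ with $c$ small, the expression is $O(1/n)$. \qed

\section{Conclusions}

For $1-1/k<\alpha\le1$, Bayes-optimal estimation from sparse counts of $k$-tuples takes nearly linear time, whatever the dimension, the prior and the link. Below this range, a low-degree barrier appears. The frequent words can be learned first, and the scale invariance of Zipf's law carries that information to the rare words with vanishing loss.

The result is asymptotic. The algorithm enumerates starting points and neighborhood types, so its constants are very large, and the proof gives no useful rate of convergence. We have not treated the boundary exponent $\alpha=1-1/k$, exponents above one, or a dimension that grows with $n$. It would also be interesting to know whether gradient descent on the likelihood follows the same cascade and reaches the same risk.

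\begin{thebibliography}{99}\small
\bibitem{ALS} E. Abbe, S. Li and A. Sly. Learning sparse graphons and the generalized Kesten--Stigum threshold. arXiv:2006.07695.
\bibitem{AEFR} G. A. Azar, M. Emami, A. Fletcher and S. Rangan. Estimation of embedding vectors in high dimensions. arXiv:2312.07802.
\bibitem{Brown} P. Brown, V. Della Pietra, P. deSouza, J. Lai and R. Mercer. Class-based $n$-gram models of natural language. \emph{Computational Linguistics}, 1992.
\bibitem{CL} G. Carlier and M. Laborde. A differential approach to the multi-marginal Schr\"odinger system. \emph{SIAM J. Math. Anal.}, 2020.
\bibitem{DKMZ} A. Decelle, F. Krzakala, C. Moore and L. Zdeborov\'a. Asymptotic analysis of the stochastic block model for modular networks and its algorithmic applications. \emph{Phys. Rev. E}, 2011.
\bibitem{DJM} D. Donoho, A. Javanmard and A. Montanari. Information-theoretically optimal compressed sensing via spatial coupling and approximate message passing. \emph{IEEE Trans. Inf. Theory}, 2013.
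\bibitem{EM} A. El Alaoui and A. Montanari. On the computational tractability of statistical estimation on amenable graphs. arXiv:1904.03313.
\bibitem{FKRSS} T. Friedrich, A. Krohmer, R. Rothenberger, T. Sauerwald and A. Sutton. Bounds on the satisfiability threshold for power law distributed random SAT. \emph{ESA}, 2017.
\bibitem{FS} D. Fu and Y. Sohn. Low-degree estimation thresholds in planted hypergraphs and tensor PCA. arXiv:2605.30113.
\bibitem{GP} Y. Gu and Y. Polyanskiy. Uniqueness of BP fixed point for the Potts model and applications to community detection. arXiv:2303.14688.
\bibitem{GKKZ} A. Guionnet, J. Ko, F. Krzakala and L. Zdeborov\'a. Low-rank matrix estimation with inhomogeneous noise. arXiv:2208.05918.
\bibitem{GLM} L. Gulikers, M. Lelarge and L. Massouli\'e. An impossibility result for reconstruction in the degree-corrected stochastic block model. \emph{Ann. Appl. Probab.}, 2018.
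\bibitem{GSV} D. Guo, S. Shamai and S. Verd\'u. Mutual information and conditional mean estimation in Poisson channels. \emph{IEEE Trans. Inf. Theory}, 2008.
\bibitem{HS} S. Hopkins and D. Steurer. Bayesian estimation from few samples: community detection and related problems. arXiv:1710.00264.
\bibitem{KRU} S. Kudekar, T. Richardson and R. Urbanke. Threshold saturation via spatial coupling: why convolutional LDPC ensembles perform so well over the BEC. \emph{IEEE Trans. Inf. Theory}, 2011.
\bibitem{LA} O. Lavi-Rotbain and I. Arnon. The learnability consequences of Zipfian distributions in language. \emph{Cognition}, 2022.
\bibitem{LKZ} T. Lesieur, F. Krzakala and L. Zdeborov\'a. Constrained low-rank matrix estimation: phase transitions, approximate message passing and applications. arXiv:1701.00858.
\bibitem{LMSS} M. Luby, M. Mitzenmacher, A. Shokrollahi and D. Spielman. Efficient erasure correcting codes. \emph{IEEE Trans. Inf. Theory}, 2001.
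\bibitem{MNS} E. Mossel, J. Neeman and A. Sly. Belief propagation, robust reconstruction and optimal recovery of block models. arXiv:1309.1380.
\bibitem{SW} T. Schramm and A. Wein. Computational barriers to estimation from low-degree polynomials. arXiv:2008.02269.
\bibitem{Th} A. C. Thompson. On certain contraction mappings in a partially ordered vector space. \emph{Proc. Amer. Math. Soc.}, 1963.
\bibitem{WDLL} Z. Wang, X. Dang, J. D. Lee and K. Lyu. The power of power law: asymmetry enables compositional reasoning. Preprint, 2026.
\bibitem{WX} Y. Wu and J. Xu. Statistical problems with planted structures: information-theoretical and computational limits. arXiv:1806.00118.
\bibitem{YP} Q. Yu and Y. Polyanskiy. Ising model on locally tree-like graphs: uniqueness of solutions to cavity equations. arXiv:2211.15242.
\end{thebibliography}

\end{document}
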